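\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax-Optimal Mean-Field Sampling for\\ Cooperative Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

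\begin{document}
\maketitle

\begin{abstract}
We study cooperative multi-agent reinforcement learning with one global agent and $n$ local agents, of which only $k$ can be observed at a time. For $S$ local states and effective horizon $H$, we determine the worst-case optimality gap up to absolute constants for every $k<n$. When $k\le n/2$ it is $\min\{H,\;H\sqrt{S/k}+H^{3/2}\sqrt{S/n}\}$. Our algorithm, \texttt{SHARED-MFQ}, attains this rate from a single sample of $k$ agents. It trains on a number of transitions that is polynomial in all parameters and independent of $n$. Anand, Karmarkar and Qu stated a gap of order $H^2\sqrt{|\cA_l|\log k/k}$, with logarithmic dependence on $S$, using $k^{O(S|\cA_l|)}$ transitions, where $\cA_l$ is the local action set. We improve the dependence on the horizon, remove the action and logarithmic factors, and reduce the sample complexity exponentially. We also prove that their statement needs two corrections: the agents cannot sample independently of one another, and the dependence on $S$ must be polynomial.
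\end{abstract}

\section{Introduction}

Many applications of multi-agent reinforcement learning (MARL), such as traffic control and warehouse robotics, involve one coordinator and a large population of similar agents. The joint state space of such a system is exponential in the population size $n$. Mean-field methods replace the joint state by an empirical distribution \citep{yang,gu}, but the resulting policies still read the state of the whole population at every step.

\citet{akq} proposed to read only $k$ of the $n$ local agents. Their algorithm, \texttt{SUBSAMPLE-MFQ}, solves a system with $k$ local agents and lets each agent apply the solution to its own random sample. Let $\cS_l,\cA_l$ be the local state and action sets and $\cA_g$ the global action set, and put $S=|\cS_l|$ and $H=1/(1-\gamma)$. For rewards of unit size, their main result (Theorem 4.4) states an optimality gap of
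\begin{equation}\label{eq:old}
O\left(H^2\sqrt{\frac{n-k+1}{nk}\Big(|\cA_l|\ln (2k)+\ln (S|\cA_g|H)\Big)}+\frac1{\sqrt k}\right),
\end{equation}
at a training cost that grows as $k^{3.5+2S|\cA_l|}$. No lower bound accompanies this result. We therefore ask: \emph{How much value must a team lose when it observes only $k$ agents at a time, and can that loss be attained with polynomially many training samples?}

\textbf{Contributions.} We resolve both parts of the question.

\textbf{Shared-sample algorithm.} In \texttt{SHARED-MFQ} all agents use the same sample. When $k\le n/2$, the global agent surveys $k$ agents at time zero and broadcasts their empirical distribution. Nothing is sampled or broadcast afterwards. When $k>n/2$, a fixed panel of $k$ agents is controlled optimally and the other agents imitate it.

\textbf{Optimal gap and polynomial sample complexity.} We show that the minimax optimality gap is, up to absolute constants,
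\begin{equation}\label{eq:psi}
\Psi:=\min\left\{H\,\frac{n-k}{n},\;\; H\sqrt{\frac{S(n-k)}{nk}}+\frac{n-k}{n}\,H^{3/2}\sqrt{\frac Sn}\right\}.
\end{equation}
\texttt{SHARED-MFQ} has gap at most $4\Psi+\eta$ after training on polynomially many transitions. The matching lower bound holds for policies that know the model, have unlimited memory, and choose a new sample adaptively at every step. For $k\le n/2$, repeated sampling thus improves on a single survey by at most a constant factor in the worst case.

\textbf{Two necessary corrections.} Our guarantee differs from \eqref{eq:old} in sharing the sample and in paying $\sqrt S$ in place of $\sqrt{\ln S}$. We justify both changes. On a system with six local states, every policy whose agents sample independently has a gap that does not decay with $k$. Hence \eqref{eq:old} does not hold as stated. With a shared sample, $\sqrt S$ is necessary up to logarithms even when the horizon and both action sets have size $O(\log S)$.

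\textbf{Related work.} Subsampling in this model began with \citet{aq}, whose local agents take no actions, and our closest predecessor is \citet{akq}. \citet{ak26} study the same dynamics when the local agents receive no broadcast. Their global update uses a number of transitions that grows as $k^{3+S}$, and their guarantee is an approximate Nash equilibrium, whereas we compete with the centralized optimum. \citet{graphon} extend subsampling to graphon interactions.

\emph{Mean-field RL.} Approximation errors of order $1/\sqrt n$ are well known \citep{gast,gu}. \citet{mondal} allow a shared global state. \citet{bbk} analyze both quantization of the simplex and feedback from a sub-population. These two papers treat more general interactions than ours, under conditions that tie the discount factor to Lipschitz constants. The device of driving a mean-field flow with the actions of the finite system is due to \citet{gast}. We track the error of that flow in relative entropy, which gives the sharp factor $H^{3/2}$ where a sum of one-step errors gives $H^2$.

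\emph{Other related works.} A commonly known distribution that selects a local decision rule is the basis of the common-information approach \citep{nayyar,arabneydi}. Convex value functions and grid approximations are classical for partially observed MDPs \citep{smallwood,lovejoy}. Our lower bound for small action sets adapts the sum-check protocol \citep{lfkn}, in the spirit of its use for the index problem in stream verification \citep{cty}.

\section{Preliminaries}

\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$, and let $\binom{[n]}{k}$ be the family of its $k$-element subsets. Distributions on $\cS_l$ are row vectors. We write $\TV$ for total variation distance and $\KL$ for relative entropy in nats. The set $\cP_K$ consists of the distributions on $\cS_l$ whose entries are multiples of $1/K$. Throughout, $1\le k<n$ and $S\ge2$, and $c$ denotes a positive absolute constant.

\subsection{Problem formulation}

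We use the model of \citet{akq}. A state $s=(g,x_1,\dots,x_n)$ consists of a global state $g\in\cS_g$ and local states $x_i\in\cS_l$. At time $t$ the global agent plays $b_t\in\cA_g$ and, simultaneously, local agent $i$ plays $a_i(t)\in\cA_l$. The next states are drawn independently:
\[
g_{t+1}\sim P_g(\cdot\mid g_t,b_t),\qquad x_i(t+1)\sim P_l(\cdot\mid x_i(t),g_t,a_i(t)).
\]
For $\gamma\in(0,1)$, the value of a policy $\pi$ is
\[
V^\pi(s)=\E\sum_{t\ge0}\gamma^t\Big[r_g(g_t,b_t)+\frac1n\sum_{i=1}^n r_l(x_i(t),g_t,a_i(t))\Big],
\]
where the expectation includes any sampling done by $\pi$. Let $V^*$ be the optimal value with full observation. The \emph{optimality gap} of $\pi$ at $s$ is $V^*(s)-V^\pi(s)$. We write $V_k^\pi$ and $V_k^*$ for values in the same model with $k$ local agents. For $\Delta\subseteq[n]$, let $s_\Delta=(g,(x_i)_{i\in\Delta})$ and let $F_\Delta$ be the empirical distribution of $(x_i)_{i\in\Delta}$.

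\begin{assumption}[Finite spaces and generative model]
All state and action sets are finite. The kernels are unknown. The learner can draw independent samples from each of their $B:=|\cS_g|(|\cA_g|+S|\cA_l|)$ rows.
\end{assumption}

\begin{assumption}[Bounded rewards]
The functions $r_g$ and $r_l$ are known and take values in $[0,1]$. (Rewards in $[-\tilde r,\tilde r]$ reduce to this case, with all gaps multiplied by $2\tilde r$.)
\end{assumption}

\begin{definition}[Subsampled policies]\label{def:policies}
A policy has a random seed, independent of the initial state and of the transition noise. Its \emph{transcript} consists of the seed, the global states so far, and the observations so far. The policy is \emph{$k$-subsampled} if at each time $t$ the global agent chooses a set $\Delta_t$ of at most $k$ agents from the transcript, observes $(x_i(t))_{i\in\Delta_t}$, and chooses $b_t$ from the extended transcript. Local actions may depend on the seed and the entire history. A $k$-subsampled policy is
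\begin{itemize}
\item \emph{public} if each $a_i(t)$ depends only on $i$, the transcript, and $x_i(0),\dots,x_i(t)$;
\item \emph{independent} if $\Delta_0$ is uniform on $\binom{[n]}k$ and, for each fixed initial state, every $a_i(0)$ is independent of $b_0$.
\end{itemize}
\end{definition}

For any fixed learned table, the policy executed by \texttt{SUBSAMPLE-MFQ} is independent. Our policies are public.

\section{Algorithmic Approach: Value Iteration with a Shared Sample}

\textbf{Rules and plans.} A \emph{rule} $\lambda$ gives a distribution $\lambda(\cdot\mid x)$ on $\cA_l$ for each $x\in\cS_l$. It induces a stochastic matrix and a mean reward,
\[
M_{g,\lambda}(x,x')=\sum_a\lambda(a\mid x)P_l(x'\mid x,g,a),\qquad
R(g,\mu,b,\lambda)=r_g(g,b)+\sum_{x,a}\mu(x)\lambda(a\mid x)r_l(x,g,a).
\]
A \emph{plan} $\sigma$ maps each global history $(g_0,\dots,g_t)$ to a global action $b_t$ and a deterministic rule $\lambda_t$. Starting from $(g_0,\mu_0)=(g,\mu)$, let $\mu_{t+1}=\mu_tM_{g_t,\lambda_t}$ and define
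\[
J^\sigma(g,\mu)=\E\sum_{t\ge0}\gamma^tR(g_t,\mu_t,b_t,\lambda_t),\qquad U(g,\mu)=\sup_\sigma J^\sigma(g,\mu).
\]
An agent can follow a plan knowing only its own state and the global states.

\subsection{Overview of approach}

\textbf{Offline planning: Algorithm \ref{alg:learn}.} We estimate the two single-agent kernels and do all planning in the estimated model. The number of training samples therefore does not depend on the size of the $Q$-table.

\textbf{Online execution: Algorithm \ref{alg:exec}.} Two plans can be almost equally good while a mixture of their instructions is very bad. We use one sample for the whole team, so that all agents make the same choice.

\subsection{Algorithm description}

Let $\hat P_g,\hat P_l$ be the empirical kernels and $\hat M_{g,\lambda}$ the corresponding matrices.

\textbf{Survey regime ($k\le n/2$).} Fix a rounding map $\mu\mapsto[\mu]\in\cP_K$ that moves each entry by at most $1/K$, so that $\TV(\mu,[\mu])\le S/(2K)$. The \emph{grid MDP} has states $(g,\nu)\in\cS_g\times\cP_K$ and actions $(b,\lambda)$ with $\lambda$ deterministic. Its reward is $R(g,\nu,b,\lambda)$, and its next state is $g'\sim\hat P_g(\cdot\mid g,b)$, $\nu'=[\nu\hat M_{g,\lambda}]$. Under a deterministic policy $\hat\pi$ started at $(g,[\mu])$, the point $\nu_t$ is a function of the global history. So $\hat\pi$ defines a plan, which we call $\hat\sigma(g,\mu)$.

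\textbf{Panel regime ($k>n/2$).} We solve the estimated system with $k$ local agents, representing its states and actions by count vectors as in \citet{akq}. Given the states and actions of a group of agents, their \emph{empirical rule} sets $\lambda(a\mid x)$ to the fraction of those in state $x$ that play $a$. At unoccupied states it plays a fixed default action.

\begin{algorithm}[ht]
\caption{\texttt{SHARED-MFQ}: Learning}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE Sample size $m$, resolution $K$, number of iterations $T$.
\IF{$k\le n/2$}
\STATE Form $\hat P_g,\hat P_l$ from $m$ samples per row, and let $\mathcal M$ be the grid MDP.
\ELSE
\STATE Form $\hat P_g,\hat P_l$ from $km$ samples per row, and let $\mathcal M$ be the estimated $k$-agent system.
\ENDIF
\STATE Run $T$ steps of $Q$-value iteration on $\mathcal M$ from $Q=0$ and return a greedy policy $\hat\pi$.
\end{algorithmic}
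\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{SHARED-MFQ}: Execution}\label{alg:exec}
\begin{algorithmic}[1]
\STATE Draw one uniformly random $\Delta\in\binom{[n]}k$.
\IF{$k\le n/2$}
\STATE Observe the initial states in $\Delta$ and broadcast $\nu_0=[F_\Delta]$.
\FOR{$t=0,1,\dots$}
\STATE Every agent computes $(b_t,\lambda_t)=\hat\pi(g_t,\nu_t)$ and $\nu_{t+1}=[\nu_t\hat M_{g_t,\lambda_t}]$.
\STATE The global agent plays $b_t$. Each local agent applies $\lambda_t$ to its own state.
\ENDFOR
\ELSE
\FOR{$t=0,1,\dots$}
\STATE The global agent and the agents in $\Delta$ play $\hat\pi(s_\Delta(t))$.
\STATE Each $i\notin\Delta$ independently draws $a_i(t)\sim\lambda_t(\cdot\mid x_i(t))$, where $\lambda_t$ is the empirical rule of $\Delta$.
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees and Analysis Approach}

Let $\pi_k$ be the policy executed by Algorithm \ref{alg:exec}. We first separate the loss due to subsampling from the loss due to learning.

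\textbf{Learning error.} With all values computed in the true model, put
\[
\epsilon_k=\sup_{g,\mu}\big[U(g,\mu)-J^{\hat\sigma(g,\mu)}(g,\mu)\big]\ \text{ if }k\le n/2,\qquad
\epsilon_k=\|V_k^*-V_k^{\hat\pi}\|_\infty\ \text{ if }k>n/2 .
\]

\begin{theorem}\label{thm:gap}
Let $s$ be any initial state. If $k\le n/2$, then
\[
V^*(s)-V^{\pi_k}(s)\le\frac H2\sqrt{\frac{S(n-k)}{nk}}+H^{3/2}\sqrt{\frac S{2n}}+\epsilon_k .
\]
If $k>n/2$, then
\[
V^*(s)-V^{\pi_k}(s)\le\min\left\{H\,\frac{n-k}n,\;\frac H2\sqrt{\frac{S(n-k)}{nk}}+\frac{n-k}n\,H^{3/2}\sqrt{\frac S{2k}}\right\}+\epsilon_k .
\]
\end{theorem}

The proof is in Appendix \ref{app:gap}. The next lemma, proved in Appendix \ref{app:learn}, bounds $\epsilon_k$.

\begin{lemma}[Controlling the learning error]\label{lem:learn}
For $\eta,\delta\in(0,1]$, let
\[
m=\left\lceil\frac{128H^3}{\eta^2}\Big(S+|\cS_g|+\ln\frac B\delta\Big)\right\rceil,\qquad
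K=\left\lceil\frac{4H^2S}\eta\right\rceil,\qquad
T=\left\lceil H\ln\frac{16H^2}\eta\right\rceil .
\]
Then $\epsilon_k\le\eta$ with probability at least $1-\delta$.
\end{lemma}

Every gap is at most $2H$, and $(n-k)/n\ge1/2$ in the survey regime. In the panel regime $2k>n$. Combining these facts with Theorem \ref{thm:gap} and Lemma \ref{lem:learn} gives our main result.

\begin{theorem}[Main theorem]\label{thm:main}
Run \emph{\texttt{SHARED-MFQ}} with the parameters of Lemma \ref{lem:learn}. With probability at least $1-\delta$, for all initial states $s$ simultaneously,
\[
V^*(s)-V^{\pi_k}(s)\le4\Psi+\eta,
\]
where $\Psi$ is defined in \eqref{eq:psi}. For $k\le n/2$, training uses
\[
Bm=O\left(\frac{H^3\,|\cS_g|\,(|\cA_g|+S|\cA_l|)\,\big(S+|\cS_g|+\ln(B/\delta)\big)}{\eta^2}\right)
\]
single-agent transitions. For $k>n/2$ it uses $kBm$.
\end{theorem}

The rate $\Psi$ cannot be improved for any $k$.

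\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $S\ge6$ and $\gamma\in[1/2,1)$ there is a system with $S$ local states such that, for all $1\le k<n$, every $k$-subsampled policy $\pi$ satisfies
\[
\max_s\big[V^*(s)-V^\pi(s)\big]\ge c\,\Psi .
\]
\end{theorem}

We prove Theorem \ref{thm:lower} in Appendix \ref{app:lower}.

\begin{remark}[Rate]
For $k\le n/2$, the horizon factor in \eqref{eq:old} drops from $H^2$ to at most $H^{3/2}$, and to $H$ once $n\ge Hk$. The action sets and all logarithms disappear. For a target gap $\varepsilon$ below a small constant multiple of $H$, the two theorems show that $k=\Theta(SH^2/\varepsilon^2)$ agents are necessary and sufficient once $n$ exceeds a large multiple of $SH^3/\varepsilon^2$. If $n$ is below a small multiple of that quantity, no $k\le n/2$ suffices in the worst case.
\end{remark}

\begin{remark}[Samples and time]
Take $\eta=1/\sqrt k$, as in \eqref{eq:old}, and fix $\delta$. In the survey regime the sample complexity is then linear in $k$, compared with $k^{3.5+2S|\cA_l|}$ in \citet{akq} and $k^{3+S}$ in \citet{ak26}. The factor $H^3/\eta^2$ is the usual one for a single agent \citep{azar}. Since $|\cP_K|=\binom{K+S-1}{S-1}\le(28H^2/\eta)^{S-1}$, planning takes
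\[
O\big(T\,|\cS_g||\cA_g|\,|\cA_l|^S\,(28H^2/\eta)^{S-1}\,(|\cS_g|+S^2)\big)
\]
operations. The exponent of $k$ is thus $(S-1)/2$ and no longer involves $|\cA_l|$. In the panel regime, planning takes $T|\cS_g|^2|\cA_g|(k+1)^{O(S|\cA_l|)}$ operations.
\end{remark}

The main step in the upper bound is to show that watching the population is worth at most $H^{3/2}\sqrt{S/(2n)}$ once its initial distribution is known. We compare the empirical distribution under an arbitrary policy with a noiseless flow driven by the same rules. Their relative entropy grows by at most $S/n$ per step in expectation, so their distance grows like $\sqrt t$. For the lower bound we build a repeated election. The initial votes force the term $H\sqrt{S/k}$, and the later votes force the term $H^{3/2}\sqrt{S/n}$.

Our last two theorems explain the remaining differences from \eqref{eq:old}. They are proved in Appendices \ref{app:indep} and \ref{app:small}.

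\begin{theorem}[Independent samples do not suffice]\label{thm:indep}
There is a system with $S=6$, $|\cS_g|=3$ and $|\cA_g|=|\cA_l|=2$ such that, for all $\gamma$ and all $n\ge2k$, every independent $k$-subsampled policy has gap at least $\gamma H/8$ at one of $n+1$ fixed initial states.
\end{theorem}

\begin{corollary}
Theorem 4.4 of \citet{akq} does not hold as stated.
\end{corollary}
\begin{proof}
Fix $\gamma$ and let $n=2k$. That theorem asserts \eqref{eq:old} at each initial state with failure probability $1/(100e^k)$. Since $(2k+1)/(100e^k)<1$, some learned table would satisfy \eqref{eq:old} at all $n+1$ states of Theorem \ref{thm:indep}. The resulting policy is independent, yet \eqref{eq:old} tends to zero as $k\to\infty$.
\end{proof}

The system in Theorem \ref{thm:lower} has exponentially many global actions. One might hope that small action sets allow a logarithmic dependence on $S$. They do not.

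\begin{theorem}[Small action sets]\label{thm:small}
For every integer $L\ge1$ there is a system with $|\cA_g|=|\cA_l|\le4L$, $|\cS_g|\le4L(L+2)$, $H=L+2$ and $2^L\le S\le16L^22^L$ such that, whenever $n\ge256(kL)^{3/2}$, every public $k$-subsampled policy $\pi$ satisfies
\[
\max_s\big[V^*(s)-V^\pi(s)\big]\ge c\,H\min\left\{1,\sqrt{\frac S{kL^3}}\right\}.
\]
\end{theorem}

Taking $k=2^L$ shows that public policies admit no guarantee of the form $k^{-1/2}$ times a polynomial in $H$, $|\cA_g|$, $|\cA_l|$, $|\cS_g|$, $\ln S$ and $\ln k$.

\begin{remark}
These two theorems correspond to two steps in the proof of \eqref{eq:old}. Appendix G of \citet{akq} needs the executed actions to maximize one subsampled $Q$-function jointly, but they come from different samples. Their Appendix F passes from a coordinatewise deviation bound to a total variation bound without a factor for the number of coordinates.
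\end{remark}

\section{Conclusion and Future Works}

We have shown that observing $k$ of $n$ local agents costs $\Theta(\Psi)$ in the worst case, and that one shared sample attains this cost after training on polynomially many transitions.

\paragraph{Limitations and future work.} The planning table is still exponential in $S$, and we do not claim that the sample complexity is optimal in $S$ or $|\cS_g|$. The minimax rate is a worst case over the other state and action sets. For small action sets, Theorem \ref{thm:small} matches it only up to logarithms, for public policies and at one horizon. Our proofs use the facts that rewards are additive and that local agents affect one another only through the global agent. The sharp rate under direct mean-field interactions is a natural next question.

\appendix

\section{Mathematical Background and Basic Lemmas}

\textbf{Outline of the appendices.}
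\begin{itemize}
\item Appendix \ref{app:entropy} proves the relative entropy bound.
\item Appendices \ref{app:gap} and \ref{app:learn} prove Theorem \ref{thm:gap} and Lemma \ref{lem:learn}.
\item Appendices \ref{app:lower}, \ref{app:indep} and \ref{app:small} prove Theorems \ref{thm:lower}, \ref{thm:indep} and \ref{thm:small}.
\end{itemize}

We use Pinsker's inequality $\TV\le\sqrt{\KL/2}$, the chain rule for $\KL$, and the fact that applying a stochastic matrix increases neither $\TV$ nor $\KL$. We also use three published results.

\begin{theorem}[{\citealp[Theorem I.3]{agrawal}}]\label{thm:agrawal}
Let $\hat p$ be the empirical distribution of $m$ independent samples from a distribution $p$ on $D$ points. Then $\E e^{\tau\KL(\hat p\|p)}\le(1-\tau/m)^{-(D-1)}$ for $0\le\tau<m$.
\end{theorem}

\begin{theorem}[\citealp{bmm}]\label{thm:bmm}
If an integer random variable $Z$ has a log-concave mass function, then $\max_z\Pr[Z=z]\le2/\sqrt{1+4\Var Z}$.
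\end{theorem}

\begin{theorem}[\citealp{singh}]\label{thm:greedy}
In a finite discounted MDP, a policy that is greedy for $Q$ loses at most $2H\|Q-Q^*\|_\infty$ at every state.
\end{theorem}

The Cauchy--Schwarz inequality and the bound $0\le r_l\le1$ give, respectively,
\begin{equation}\label{eq:basic}
\sum_{t\ge0}\gamma^t\sqrt t\le H^{3/2},\qquad |R(g,\mu,b,\lambda)-R(g,\nu,b,\lambda)|\le\TV(\mu,\nu).
\end{equation}

\begin{lemma}[Sampling error]\label{lem:sample}
If $\Delta$ is uniform on $\binom{[n]}k$, then $\E F_\Delta=F_{[n]}$ and $\E\,\TV(F_\Delta,F_{[n]})\le\frac12\sqrt{S(n-k)/(nk)}$.
\end{lemma}
\begin{proof}
Let $p=F_{[n]}(x)$. The count $kF_\Delta(x)$ is hypergeometric, so $F_\Delta(x)$ has mean $p$ and variance $\frac{p(1-p)}k\cdot\frac{n-k}{n-1}$. Either $p=0$ or $1-p\le(n-1)/n$, so the variance is at most $p(n-k)/(nk)$. Sum the standard deviations over $x$ and use $\sum_x\sqrt{F_{[n]}(x)}\le\sqrt S$.
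\end{proof}

\begin{lemma}[Properties of plans]\label{lem:plans}
\leavevmode
\begin{enumerate}
\item[(a)] If all agents follow a plan $\sigma$ from $s=(g,x_1,\dots,x_n)$, the value is $J^\sigma(g,F_{[n]})$.
\item[(b)] $|J^\sigma(g,\mu)-J^\sigma(g,\nu)|\le H\,\TV(\mu,\nu)$, and $U(g,\cdot)$ is convex.
\item[(c)] For every $b$ and every rule $\lambda$, deterministic or not,
\[
U(g,\mu)\ge R(g,\mu,b,\lambda)+\gamma\sum_{g'}P_g(g'\mid g,b)\,U(g',\mu M_{g,\lambda}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Under a plan, the global trajectory does not depend on the local agents. Given that trajectory, each local state is a Markov chain with transition matrices $M_{g_t,\lambda_t}$. Averaging over agents proves (a).

For (b), run both flows along the same global trajectory. Their distance never exceeds $\TV(\mu,\nu)$, so \eqref{eq:basic} gives the first claim. Each $J^\sigma(g,\cdot)$ is affine, so the supremum $U(g,\cdot)$ is convex.

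For deterministic $\lambda$, (c) follows by playing $(b,\lambda)$ and then a nearly optimal plan for each $g'$. By (b), the right-hand side of (c) is convex in $\lambda$. Every rule is a convex combination of deterministic rules, so (c) holds in general.
\end{proof}

\section{Proof of the Relative Entropy Bound}\label{app:entropy}

Consider a system with $N$ local agents under an arbitrary policy. Let $F_t$ be the empirical distribution of their states at time $t$, let $\lambda_t$ be their empirical rule, and put $M_t=M_{g_t,\lambda_t}$. The stage reward is exactly $R(g_t,F_t,b_t,\lambda_t)$. Define the \emph{noiseless flow} by $\mu_0=F_0$ and $\mu_{t+1}=\mu_tM_t$. Let $\E_t$ denote expectation given all states and actions up to and including time $t$. These determine $\mu_{t+1}$.

\begin{lemma}\label{lem:entropy}
For all $t\ge0$ we have $\E\,\KL(F_t\|\mu_t)\le tS/N$. Consequently,
\[
\sum_{t\ge0}\gamma^t\,\E\,\TV(F_t,\mu_t)\le H^{3/2}\sqrt{\frac S{2N}} .
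\]
\end{lemma}
\begin{proof}
By the definition of the empirical rule, $\bar F:=\E_tF_{t+1}=F_tM_t$. Almost surely, the support of $F_{t+1}$ lies in that of $\bar F$. If the support of $F_t$ lies in that of $\mu_t$, then the support of $\bar F$ lies in that of $\mu_{t+1}$. By induction, all divergences below are finite. Since $\ln(\bar F/\mu_{t+1})$ is known at time $t$,
\[
\E_t\,\KL(F_{t+1}\|\mu_{t+1})=\E_t\,\KL(F_{t+1}\|\bar F)+\KL(F_tM_t\|\mu_tM_t).
\]
The last term is at most $\KL(F_t\|\mu_t)$. For the other term, $NF_{t+1}(x)$ is a sum of conditionally independent indicators, so the conditional variance of $F_{t+1}(x)$ is at most $\bar F(x)/N$. The standard bound of $\KL$ by the $\chi^2$-divergence gives
\[
\E_t\,\KL(F_{t+1}\|\bar F)\le\sum_{x:\bar F(x)>0}\frac{\E_t(F_{t+1}(x)-\bar F(x))^2}{\bar F(x)}\le\frac SN .
\]
Summing over time proves the first claim. The inequalities of Pinsker and Jensen then give $\E\,\TV(F_t,\mu_t)\le\sqrt{tS/(2N)}$, and \eqref{eq:basic} gives the second.
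\end{proof}

\begin{corollary}\label{cor:adapt}
For every $s=(g,x_1,\dots,x_n)$, we have $V^*(s)\le U(g,F_{[n]})+H^{3/2}\sqrt{S/(2n)}$.
\end{corollary}
\begin{proof}
Run an optimal policy and form its noiseless flow. By Lemma \ref{lem:plans}(c),
\[
U(g_t,\mu_t)\ge R(g_t,\mu_t,b_t,\lambda_t)+\gamma\,\E_tU(g_{t+1},\mu_{t+1}).
\]
Multiply by $\gamma^t$, take expectations and sum. Since $U$ is bounded,
\[
U(g,F_{[n]})\ge\E\sum_t\gamma^tR(g_t,\mu_t,b_t,\lambda_t)\ge V^*(s)-\sum_t\gamma^t\,\E\,\TV(F_t,\mu_t),
\]
where the second step uses \eqref{eq:basic}. Apply Lemma \ref{lem:entropy} with $N=n$.
\end{proof}

\section{Bounding the Optimality Gap}\label{app:gap}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
\textbf{Survey regime.} Given $\Delta$, the team follows the plan $\hat\sigma=\hat\sigma(g,F_\Delta)$. By Lemma \ref{lem:plans}(a) and (b),
\begin{align*}
V^{\pi_k}(s)=\E J^{\hat\sigma}(g,F_{[n]})&\ge\E J^{\hat\sigma}(g,F_\Delta)-H\,\E\,\TV(F_\Delta,F_{[n]})\\
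&\ge\E U(g,F_\Delta)-\epsilon_k-H\,\E\,\TV(F_\Delta,F_{[n]}).
\end{align*}
Convexity gives $\E U(g,F_\Delta)\ge U(g,F_{[n]})$. Lemma \ref{lem:sample} and Corollary \ref{cor:adapt} now give the first bound.

\textbf{Panel regime.} We first show that
\begin{equation}\label{eq:mono}
V^*(s)\le\E V_k^*(s_\Delta),
\end{equation}
an inequality that also appears in Appendix E of \citet{akq}. Fix $\Delta$. A controller of the $k$-agent system can simulate the other $n-k$ agents and play the optimal $n$-agent policy. Hence $V_k^*(s_\Delta)$ is at least the value of that policy when local rewards are averaged over $\Delta$ only. Averaging over $\Delta$ gives \eqref{eq:mono}.

Now fix $\Delta$ and run Algorithm \ref{alg:exec}. The global agent and the panel form a $k$-agent system under $\hat\pi$, unaffected by the other agents. Define $F_t,M_t,\mu_t$ for this system as in Appendix \ref{app:entropy}. Given its whole trajectory, every other agent is a Markov chain with transition matrices $M_t$. The average law of these agents at time $t$ is therefore $\mu_t'=F_{[n]\setminus\Delta}M_0\cdots M_{t-1}$. The conditional mean of the stage reward is
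\[
\frac knR(g_t,F_t,b_t,\lambda_t)+\frac{n-k}nR(g_t,\mu_t',b_t,\lambda_t)\ge R(g_t,F_t,b_t,\lambda_t)-\frac{n-k}n\TV(F_t,\mu_t').
\]
Sum over time, average over $\Delta$, and use \eqref{eq:mono} to get
\[
V^*(s)-V^{\pi_k}(s)\le\epsilon_k+\frac{n-k}n\sum_t\gamma^t\,\E\,\TV(F_t,\mu_t').
\]
The bound $\TV\le1$ gives the first entry of the minimum. For the second, note that $\mu_t$ and $\mu_t'$ are driven by the same matrices, so
\[
\TV(F_t,\mu_t')\le\TV(F_t,\mu_t)+\TV(F_\Delta,F_{[n]\setminus\Delta})=\TV(F_t,\mu_t)+\frac n{n-k}\TV(F_\Delta,F_{[n]}).
\]
Apply Lemma \ref{lem:entropy} with $N=k$, and Lemma \ref{lem:sample}.
\end{proof}

\section{Bounding the Learning Error}\label{app:learn}

\begin{proof}[Proof of Lemma \ref{lem:learn}]
\textbf{Step 1: Kernel error.} Let $\kappa=\eta^2/(64H^3)$. Each row has at most $D=S+|\cS_g|$ entries. By Theorem \ref{thm:agrawal} with $\tau=m/2$ and Markov's inequality, a row estimated from $m$ samples has $\KL(\hat p\|p)>\kappa$ with probability at most $2^De^{-m\kappa/2}\le\delta/B$. With $km$ samples the same holds with $\kappa/k$ in place of $\kappa$. Assume that the relevant bound holds for all $B$ rows. This event has probability at least $1-\delta$.

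\textbf{Step 2: Value error.} The quantity $J^\sigma(g,\mu)$ is the value of $\sigma$ in a system with one local agent whose initial state has law $\mu$. By the chain rule, the estimated and true laws of its trajectory up to time $t$ have relative entropy at most $2t\kappa$. For any policy in the $k$-agent system, the corresponding bound is $t(k+1)\kappa/k\le2t\kappa$. Stage rewards lie in $[0,2]$. By Pinsker's inequality and \eqref{eq:basic}, estimated and true values differ by at most
\[
\sum_t2\gamma^t\sqrt{t\kappa}\le2H^{3/2}\sqrt\kappa=\eta/4 .
\]
This holds for all plans or policies and all starting points at once. It remains to show that the output is $\eta/2$-optimal in the estimated model.

\textbf{Step 3: Planning error.} After $T$ iterations the $Q$-table is within $2H\gamma^T$ of its limit. By Theorem \ref{thm:greedy}, $\hat\pi$ loses at most $4H^2\gamma^T\le\eta/4$ in $\mathcal M$. This finishes the panel regime.

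In the survey regime, every plan is also a history-dependent policy of the grid MDP. Run a plan along the same global trajectory in the estimated model from $\mu$, and in the grid MDP from $[\mu]$. By induction, the two flows are within $(t+1)S/(2K)$ in total variation at time $t$. The two values thus differ by at most $H^2S/(2K)\le\eta/8$. Applying this both to $\hat\sigma(g,\mu)$ and to any competing plan shows that $\hat\sigma(g,\mu)$ loses at most $\eta/4+2\cdot\eta/8=\eta/2$ in the estimated model.
\end{proof}

\section{Proof of the Matching Lower Bound}\label{app:lower}

Write $u=n-k$ and $d=\lfloor(S-2)/4\rfloor$, so that $d\ge S/9$. Since $n/(ku)=1/k+1/u$,
\begin{equation}\label{eq:split}
\Psi\le3H\,\frac un\left(\min\Big\{1,\sqrt{d(1/k+1/u)}\Big\}+\min\Big\{1,\sqrt{Hd/n}\Big\}\right).
\end{equation}
We bound the worst-case gap from below by each of the two terms. We may assume $|\Delta_t|=k$, because a policy can ignore extra observations.

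\subsection{A repeated election}

Let $\cS_g=\cA_g=\{\pm1\}^d$, with $g_{t+1}=b_t$ and $r_g=0$. There is one local action. The local states are $\top$, $\bot$, and a \emph{fresh} and a \emph{pending} copy of each vote $(j,v)\in[d]\times\{\pm1\}$. Any remaining states behave like $\bot$. At each step, with probability $1-\gamma$, an agent \emph{resets} to a uniformly random fresh vote. Otherwise:
\begin{itemize}
\item a fresh vote becomes the same vote, pending;
\item a pending vote $(j,v)$ becomes $\top$ if $g(j)=v$, and $\bot$ if not;
\item the states $\top$ and $\bot$ stay unchanged.
\end{itemize}
The local reward is $\one\{x=\top\}$. We use only initial states in which every agent is fresh or at $\bot$.

Consider a vote $(j,v)$ that is fresh at time $t$. If $b_t(j)=v$, the agent is paid from time $t+2$ until its next reset. If not, it is paid nothing before that reset. A winning vote is therefore worth $\gamma^tw$, where
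\[
w=\sum_{\tau\ge2}\gamma^{2\tau}=\frac{\gamma^4}{1+\gamma}\,H\ge\frac H{24}.
\]
Let $D_{t,j}$ be the sum of the signs of the votes on issue $j$ that are fresh at time $t$. The number of winners among them is half their number plus $b_t(j)D_{t,j}/2$. The fresh votes do not depend on the policy, and a fully informed policy follows each majority. Hence
\begin{equation}\label{eq:regret}
V^*(s)-V^\pi(s)=\frac w{2n}\sum_{t\ge0}\gamma^t\sum_{j=1}^d\E\big[|D_{t,j}|-b_t(j)D_{t,j}\big].
\end{equation}
Every summand is nonnegative.

\subsection{The loss at later times}

\begin{lemma}\label{lem:dynamic}
If all agents start at $\bot$, every $k$-subsampled policy has gap at least $cH\frac un\min\{1,\sqrt{Hd/n}\}$.
\end{lemma}
\begin{proof}
Fix $t\ge1$ and $j$, and put $p=1/(Hd)\le1/2$. Then $D_{t,j}=\xi_1+\dots+\xi_n$, where the $\xi_i$ are independent, equal $+1$ or $-1$ with probability $p/2$ each, and are otherwise $0$. They are independent of the seed and of the history up to time $t-1$, which together determine $g_t$ and $\Delta_t$. Given that information, $b_t$ is independent of $(\xi_i)_{i\notin\Delta_t}$.

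Let $\Sigma_l=\xi_1+\dots+\xi_l$ and $f(l)=\E|\Sigma_l|$. It follows that $\E[b_t(j)D_{t,j}]\le f(k)$, so the summand in \eqref{eq:regret} is at least $f(n)-f(k)$.

Adding $\xi_{l+1}$ changes the conditional mean of the absolute value only when $\Sigma_l=0$. Thus $f(l+1)-f(l)=p\Pr[\Sigma_l=0]$. The characteristic function $1-p+p\cos\theta$ of $\xi_i$ is nonnegative and at least $1-p\theta^2/2$. With $\theta_0=\min\{1,(np)^{-1/2}\}$ and $l\le n$, Fourier inversion gives
\[
\Pr[\Sigma_l=0]=\frac1\pi\int_0^\pi(1-p+p\cos\theta)^l\,d\theta\ge\frac1\pi\int_0^{\theta_0}\Big(1-\frac{np\theta^2}2\Big)d\theta\ge\frac{5\theta_0}{6\pi}\ge\frac{\theta_0}4 .
\]
So $f(n)-f(k)\ge up\theta_0/4$. Summing over $t\ge1$ and $j$, the gap is at least
\[
\frac w{2n}\cdot\gamma H\cdot d\cdot\frac{up\theta_0}4=\frac{\gamma w}8\cdot\frac un\min\Big\{1,\sqrt{Hd/n}\Big\}.\qedhere
\]
\end{proof}

\subsection{The loss at time zero}

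\begin{lemma}\label{lem:urn}
Let $\beta\le N$ be odd positive integers and let $0\le l<N$. Consider $N$ votes whose signs sum to $\pm\beta$, and let $Q_\pm$ be the law of the number of positive votes in $l$ draws without replacement. If $\beta=1$, then $\TV(Q_+,Q_-)\le1/2$. If $3\le\beta\le N/2$, then
\[
\TV(Q_+,Q_-)\le4\beta\sqrt{\frac l{N(N-l)}} .
\]
\end{lemma}
\begin{proof}
Let $\beta=1$ and $l=N-1$. Under both laws the sample is tied with probability $(N+1)/(2N)\ge1/2$, so $\TV\le1/2$. A smaller sample can be drawn from this one, so the bound holds for all $l<N$.

Now let $3\le\beta\le N/2$. The case $l=0$ is trivial, so let $l\ge1$. Pass from one population to the other by flipping $\beta$ votes one at a time. Consider a flip from $h$ to $h+1$ positive votes. Both $h$ and $N-1-h$ are at least $(N-\beta)/2\ge N/4$, so $\alpha=h/(N-1)$ lies in $[1/4,3/4]$.

The flipped vote is drawn with probability $l/N$. In that case the count changes from $Z$ to $Z+1$, where $Z$ counts the positive votes in $l-1$ draws from the other $N-1$. The hypergeometric law of $Z$ is log-concave and hence unimodal, so the laws of $Z$ and $Z+1$ are at distance $\max_z\Pr[Z=z]$. For $l\ge2$,
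\[
\Var Z=(l-1)\alpha(1-\alpha)\frac{N-l}{N-2}\ge\frac3{32}\cdot\frac{l(N-l)}N .
\]
Theorem \ref{thm:bmm} gives $\max_z\Pr[Z=z]\le4\sqrt{N/(l(N-l))}$. This is also trivially true for $l=1$. Multiply by $l/N$ and sum over the $\beta$ flips.
\end{proof}

\begin{lemma}\label{lem:static}
Every $k$-subsampled policy has gap at least $cH\frac un\min\{1,\sqrt{d(1/k+1/u)}\}$ at some initial state.
\end{lemma}
\begin{proof}
For $y\ge1$, the largest odd integer not exceeding $y$ is at least $y/3$. Put $d'=\min\{d,k,u\}$, and let $N$ be the largest odd integer at most $n/d'$. Put $\rho=\frac1{64}\sqrt{Nu/k}$, and let $\beta$ be the largest odd integer at most $\max\{1,\rho\}$. Since $N\ge n/(3d')\ge u/(3k)$, we have $\rho\le N/2$. So either $\beta=1$ or $3\le\beta\le\rho\le N/2$.

Draw the initial state as follows. Choose $d'$ disjoint groups of $N$ agents uniformly at random, and put all other agents at $\bot$. Independently for each $j\in[d']$, draw a uniform sign $\theta_j$ and give group $j$ fresh votes on issue $j$ with sum $\theta_j\beta$, arranged uniformly at random.

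Condition on the seed, which fixes $\Delta_0$. Fix $j$, and let $l$ be the number of members of group $j$ in $\Delta_0$. The variable $N-l$ is hypergeometric with mean $\bar h=Nu/n\ge1/3$ and variance at most $\bar h$. The Paley--Zygmund inequality gives
\[
\Pr[N-l\ge\bar h/2]\ge\frac14\cdot\frac{\bar h}{1+\bar h}\ge\frac1{16},
\]
and Markov's inequality gives $\Pr[l>32Nk/n]\le1/32$. So with probability at least $1/32$ we have both $l<N$ and $l/(N-l)\le64k/u$. On this event, Lemma \ref{lem:urn} and the choice of $\rho$ give $\TV(Q_+,Q_-)\le1/2$.

Given the groups, the observation depends on $\theta_j$ only through the number of positive votes seen in group $j$. On the event above, $b_0(j)\ne\theta_j$ therefore has conditional probability at least $(1-\TV(Q_+,Q_-))/2\ge1/4$. Such an error makes $|D_{0,j}|-b_0(j)D_{0,j}$ equal to $2\beta$. By \eqref{eq:regret}, the gap averaged over the initial state is at least $\frac w{2n}\cdot\frac{d'\beta}{64}$. Finally,
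\[
d'\beta\ge\frac{d'}{192}\sqrt{\frac{Nu}k}\ge\frac u{192\sqrt3}\sqrt{d'(1/k+1/u)}\ge\frac u{192\sqrt3}\min\Big\{1,\sqrt{d(1/k+1/u)}\Big\}.\qedhere
\]
\end{proof}

Theorem \ref{thm:lower} follows from Lemmas \ref{lem:dynamic} and \ref{lem:static} and from \eqref{eq:split}.

\section{Failure of Independent Sampling}\label{app:indep}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
The global agent starts in a state $\circ$, plays $b\in\{0,1\}$, and moves to the absorbing state $b$. A local agent starts in $x\in\{0,1\}$, plays $a\in\{0,1\}$, and moves to the absorbing state $(x,a)$. In state $(x,a)$, with global state $b$, the local reward is $\frac12(\one\{x=b\}+\one\{a=b\})$. All other rewards are zero. Thus
\[
V^\pi(s)=\frac{\gamma H}2\left(\frac1n\sum_i\Pr[x_i=b_0]+\frac1n\sum_i\Pr[a_i(0)=b_0]\right).
\]
An optimal policy maximizes both averages at once, by having every agent play a common majority value of the $x_i$.

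For $0\le j\le n$, let $s^j$ be the initial state with $x_i=\one\{i\le j\}$. Let $p_j$ be the probability that $b_0=1$ from $s^j$. The states $s^j$ and $s^{j+1}$ look the same to the global agent unless $j+1\in\Delta_0$. Hence $|p_{j+1}-p_j|\le k/n\le1/2$.

Suppose that the gap is below $\gamma H/8$ at every $s^j$. The first average then forces $p_0<1/4$ and $p_n>3/4$. By independence, $\Pr[a_i(0)\ne b_0]\ge\min\{p_j,1-p_j\}$, so the second average forces $p_j\notin[1/4,3/4]$ for every $j$. Some step $p_{j+1}-p_j$ must then exceed $1/2$, a contradiction.
\end{proof}

\section{Lower Bound with Small Action Sets}\label{app:small}

In the election of Appendix \ref{app:lower}, the global agent announces $d$ bits. Here it announces one value of their multilinear extension. Each local agent converts a claim about one bit into a claim about that value, one variable at a time, as in the sum-check protocol.

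\begin{proof}[Proof of Theorem \ref{thm:small}]
\textbf{Step 1: The system.} Let $d=2^L$, let $q\in[2L,4L]$ be prime, and let $\gamma=1-1/(L+2)$. Both action sets are the field $\F_q$. The global states are the pairs $(t,y)$ with $0\le t\le L+1$ and $y\in\F_q$, and the initial one is $(0,0)$. For $t<L$, the state $(t,y)$ moves to $(t+1,y_{t+1})$ with $y_{t+1}$ uniform. Under action $b$, the state $(L,y)$ moves to the absorbing state $(L+1,b)$.

A local state is a triple $(j,v,a)\in\{0,1\}^L\times\F_q\times\F_q$ of an index, a claim and a slope, so $S=dq^2$. Under action $a'$ and global state $(t,y)$, it moves to
\[
(j,v,a')\ \text{ if }t=0,\qquad\big(j,\,v+a(y-j_t),\,a'\big)\ \text{ if }1\le t\le L,\qquad(j,v,a)\ \text{ if }t=L+1 .
\]
The claims therefore evolve as $v_t=v_{t-1}+a_{t-1}(y_t-j_t)$ for $1\le t\le L$, where the action $a_{t-1}$ is chosen before $y_t$ is drawn. The only reward is $r_l=\one\{v=b\}$ in global state $(L+1,b)$. Say that an agent \emph{wins} if $v_L=b_L$. The value of a policy is $\gamma^{L+1}H$ times the expected fraction of winners, and $\gamma^{L+1}\ge1/e$.

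Put $\beta=\frac18\min\{1,\sqrt{d/(kL)}\}$ and $\zeta=(1-1/q)^L\ge1/2$. Draw $z:\{0,1\}^L\to\{0,1\}$ uniformly. Given $z$, the agents start independently at $(j,v,0)$, where $j$ is uniform, and $v=z(j)$ with probability $(1+\beta)/2$ and $v=1-z(j)$ otherwise. Call this law $p_z$. We bound the gap on average over this initial state.

\textbf{Step 2: The benchmark.} Let $\tilde z:\F_q^L\to\F_q$ be the multilinear extension of $z$. Call the claim $v_t$ \emph{correct} if it equals $\tilde z(y_1,\dots,y_t,j_{t+1},\dots,j_L)$. At time $t-1$, let an agent with a correct claim play
\[
\tilde z(y_1,\dots,y_{t-1},1,j_{t+1},\dots,j_L)-\tilde z(y_1,\dots,y_{t-1},0,j_{t+1},\dots,j_L).
\]
By multilinearity its claim stays correct. Let an agent with an incorrect claim play this slope plus one. Its error then changes by $y_t-j_t$, and so becomes zero with probability $1/q$. Let the global agent play $b_L=\tilde z(y_1,\dots,y_L)$. The expected fraction of winners is
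\begin{equation}\label{eq:bench}
1-\frac{1-\beta}2\,\zeta\ \ge\ 1-\frac\zeta2+\frac\beta4 .
\end{equation}
For each $z$ this is an admissible policy, so $V^*$ is at least its value at every initial state.

\textbf{Step 3: Decoupling one agent.} Fix a public policy and an agent $i$. Let $\tau$ be the transcript up to time $L$ when the initial state of $i$ is replaced by a fixed state and all other randomness is kept. Let $E_i$ be the event that $i$ is observed by time $L$ in the real run. The other agents learn about $i$ only through the transcript, so outside $E_i$ the real transcript equals $\tau$. Moreover, $\sum_i\Pr[E_i]\le k(L+1)\le2kL$.

For $j\in\{0,1\}^L$ and $v\in\{0,1\}$, run the decision rule of agent $i$ from $(j,v,0)$ against $\tau$. Let $W(j,v)$ indicate that its final claim equals the action $b_L$ determined by $\tau$. Given $z$, the transcript $\tau$ is independent of the real initial state of $i$. With $\theta_j=2z(j)-1$, we obtain
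\begin{equation}\label{eq:win}
\Pr[i\text{ wins}]\le\Pr[E_i]+\frac1d\sum_j\E\left[\frac{W(j,0)+W(j,1)}2+\frac\beta2\,\theta_j\big(W(j,1)-W(j,0)\big)\right].
\end{equation}

\textbf{Step 4: Opposite claims rarely both win.} Compare the runs from $(j,0,0)$ and $(j,1,0)$. Suppose that their claims $v_{t-1}$ differ. Their claims $v_t$ are then affine functions of $y_t$ that differ at $y_t=j_t$, so they agree for at most one value of $y_t$. The coefficients are fixed before $y_t$ is drawn. The final claims therefore differ with probability at least $\zeta$, and in that case at most one run wins. Hence $\frac12\E[W(j,0)+W(j,1)]\le1-\zeta/2$.

\textbf{Step 5: The transcript reveals little about $z(j)$.} Condition on the seed, on $y_1,\dots,y_L$, and on $z$ away from $j$. Local transitions are deterministic, so the current state of an agent is a function of its initial state and the transcript. Each newly observed agent other than $i$ has an initial state drawn independently from $p_z$. Thus $\tau$ can be generated from $2kL$ independent draws from $p_z$, by a procedure that does not depend on $z(j)$.

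For the two values of $z(j)$, the laws $p_z$ have relative entropy $\frac\beta d\ln\frac{1+\beta}{1-\beta}\le3\beta^2/d$. By Pinsker's inequality, the two laws of $\tau$ are within $\beta\sqrt{3kL/d}\le1/4$ in total variation. The difference $W(j,1)-W(j,0)$ is a function of $\tau$ with values in $[-1,1]$, so $\E[\theta_j(W(j,1)-W(j,0))]\le1/4$.

\textbf{Step 6: Conclusion.} Since $\beta\ge1/(8\sqrt{kL})$, the assumption on $n$ gives $2kL/n\le\beta/16$. Averaging \eqref{eq:win} over $i$ bounds the expected fraction of winners by $1-\zeta/2+\beta/8+\beta/16$. By \eqref{eq:bench}, the average gap is at least $H\beta/(16e)$. The theorem follows because $d\ge S/(16L^2)$.
\end{proof}

\end{document}
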